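# A Short Convergence Proof for Model Reference Adaptive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Hu, Fu and Marcus on the Monte Carlo version of Model Reference Adaptive Search (MRAS). The setting is theirs. The objective is bounded below and has a unique, well-separated maximizer. Its near-optimal sets have positive volume and lie in a compact set on which the initial density is bounded away from zero. The model is an exponential family with a continuous sufficient statistic, and the parameter updates are interior points. Then, with probability one, the thresholds become $\varepsilon$-optimal in finite time, and the mean of the sufficient statistic converges to its value at the maximizer. The only probabilistic estimate in the proof is a variance bound for an estimator of the volume of a level set. Under the same assumptions, we also show that the sample size may be increased by one, rather than by a constant factor, whenever the search stalls.

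**Keywords:** global optimization, model reference adaptive search, importance sampling, Laplace principle.

## 1 Introduction

Model-based optimization methods alternate between drawing candidate solutions from a parameterized distribution and refitting that distribution to the better candidates. The cross-entropy (CE) method (Rubinstein and Kroese 2004) is a familiar example. Hu, Fu and Marcus (2005) introduced MRAS, in which the refitting is steered by a sequence of reference distributions that concentrate at the optimum; a journal version appeared in 2007. We write HFM for the 2005 report and follow its notation and assumption labels.

The main theorem of HFM (Theorem 5.1) establishes convergence with probability one (w.p.1) for the Monte Carlo algorithm MRAS$_1$. Its proof, which is the only route to the theorem that we know of, has three main components:

1. The sample quantiles are shown to be consistent, using a uniform law of large numbers and a theorem on sample average approximation from Rubinstein and Shapiro (1993).
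2. The weighted sample moments are shown to track those of an exact reference distribution. This uses Hoeffding's inequality for summands whose range may grow exponentially, balanced against the growth of the sample size.
3. The reference distributions are shown to converge, by the argument developed for a deterministic version of the algorithm.

Later work treats related but different algorithms. Hu and Hu (2011) and Joseph and Bhatnagar (2018) analyze annealing and CE variants through stochastic approximation. The closest recent work is that of Dragomir et al. (2026), who bound the mean squared error of an exponentially weighted importance sampling average for smooth objectives with a nondegenerate optimum. Like HFM, they estimate separately the distance from the sample to an exact distribution and from that distribution to the optimum.

In this paper, we compare the weights of good and bad samples directly, without passing through an exact distribution. All three components above then become unnecessary:

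(1) The threshold stalls only when *every* sample fails to improve on it enough, so a single good sample replaces the analysis of quantiles.

(2) The exponential factor in the weights is bounded deterministically. What remains to be estimated is the volume of a fixed level set, for which a variance bound suffices.

(3) One inequality then gives convergence, with no appeal to the deterministic algorithm.

The ingredients are known. Comparing weights at two levels is the usual proof of the Laplace principle (cf. Hwang 1980). HFM use such a comparison for their exact reference distributions, and Fornasier et al. (2021, Section 4.3) give a quantitative form for arbitrary measures. Bounding importance weights by a mixture component is the defensive sampling idea of Hesterberg (1995) and Owen and Zhou (2000). Arguing that a good set is eventually hit is standard in random search (Solis and Wets 1981). The moment-matching identity and the count of threshold increases are due to HFM, and are proved again below. Our contribution is the shorter argument assembled from these pieces.

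Section 2 states the problem and the idea of the proof. Section 3 describes the algorithm and proves the theorem. Section 4 concludes.

## 2 Background

The problem is to find

$$x^*\in\arg\max_{x\in\mathcal X}H(x),\qquad \mathcal X\subseteq\Re^n, \tag{1}$$

where $H$ is measurable, $H\ge\mathcal M>-\infty$, and the maximizer $x^*$ exists and is unique. We write

$$H^*:=H(x^*),\qquad L_b:=\{x\in\mathcal X:H(x)\ge b\},\qquad \mathcal O_\varepsilon:=L_{H^*-\varepsilon}.$$

Lebesgue measure is denoted by $|\cdot|$, and the indicator of an event $A$ by $I_{\{A\}}$.

**Definition 2.1** *A natural exponential family (NEF) on $\mathcal X$ is a family of probability density functions (p.d.f.'s)*

$$f(x,\theta)=\exp\{\theta^T\Gamma(x)-K(\theta)\}\,h(x),\qquad\theta\in\Theta\subseteq\Re^m, \tag{2}$$

*where $\Gamma:\Re^n\to\Re^m$ and $K(\theta)=\ln\int_{\mathcal X}e^{\theta^T\Gamma(x)}h(x)\,dx$ is finite on $\Theta$.*

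Expectation under $f(\cdot,\theta)$ is written $E_\theta$.

The idea of the proof is as follows. At iteration $k$, the weight of a sample $x$ contains the factor $[S(H(x))]^k$, where $S$ is positive and strictly increasing. Fix two levels $a<b<H^*$. This factor is at most $S(a)^k$ below the first level and at least $S(b)^k$ above the second. Without the factor, the average weight above the second level estimates the positive number $|L_b|$. The samples below the first level should therefore carry only a fraction $O\big((S(a)/S(b))^k\big)$ of the total weight. The next section makes this precise.

## 3 Model Reference Adaptive Search (Monte Carlo Version)

### 3.1 Algorithm Description

**Algorithm MRAS$_1$ (HFM)**

- **Initialization:** Choose $\rho_0\in(0,1]$, an integer $N_0>1$, $\varepsilon>0$, $\alpha>1$, $\lambda\in(0,1]$, a strictly increasing function $S:\Re\to(0,\infty)$, and $\theta_0\in\Theta$ with $f(\cdot,\theta_0)>0$ on $\mathcal X$. Put $\widetilde\theta_0=\theta_0$.

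- **For $k=0,1,2,\ldots$:**

  1. Draw $X_1^k,\ldots,X_{N_k}^k$ independently from $\widetilde f_k:=(1-\lambda)f(\cdot,\widetilde\theta_k)+\lambda f(\cdot,\theta_0)$.

  2. Let $H_{(1)}\le\cdots\le H_{(N_k)}$ be the ordered values $H(X_i^k)$. For $\rho\in(0,1]$, put $\widetilde\gamma_{k+1}(\rho):=H_{(j)}$, where $j$ is the smallest integer greater than $(1-\rho)N_k$.

  3. Update the threshold by the first rule that applies.

     3a. If $k=0$ or $\widetilde\gamma_{k+1}(\rho_k)\ge\bar\gamma_k+\varepsilon/2$, put $\bar\gamma_{k+1}=\widetilde\gamma_{k+1}(\rho_k)$, $\rho_{k+1}=\rho_k$, $N_{k+1}=N_k$.

     3b. If some $\bar\rho\in(0,\rho_k)$ has $\widetilde\gamma_{k+1}(\bar\rho)\ge\bar\gamma_k+\varepsilon/2$, take the largest one and put $\bar\gamma_{k+1}=\widetilde\gamma_{k+1}(\bar\rho)$, $\rho_{k+1}=\bar\rho$, $N_{k+1}=N_k$.

     3c. Otherwise put $\bar\gamma_{k+1}=\bar\gamma_k$, $\rho_{k+1}=\rho_k$, $N_{k+1}=\lceil\alpha N_k\rceil$.

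  4. Form the weights
     $$w_i^k:=\frac{[S(H(X_i^k))]^k}{\widetilde f_k(X_i^k)}\,I_{\{H(X_i^k)\ge\bar\gamma_{k+1}\}}, \tag{3}$$
     and let $\widetilde\theta_{k+1}$ maximize $\sum_i w_i^k\ln f(X_i^k,\theta)$ over $\Theta$. If all the weights are zero, put $\widetilde\theta_{k+1}=\widetilde\theta_k$.

The maximizer in step 4 is understood to be chosen measurably. We say that iteration $k$ *stalls* if it uses step 3c. When the weights are not all zero, we write

$$m_k:=\frac{\sum_i w_i^k\,\Gamma(X_i^k)}{\sum_i w_i^k}. \tag{4}$$

### 3.2 Global Convergence

We use the following assumptions from HFM.

**Assumptions:**

**A2.** *$|L_b|>0$ for every $b<H^*$.*

**A3.** *$\sup\{H(x):x\in\mathcal X,\ \|x-x^*\|\ge\delta\}<H^*$ for every $\delta>0$.*

**A4′.** *For every $k$, the parameter $\widetilde\theta_{k+1}$ of step 4 exists and lies in the interior of $\Theta$.*

**A6.** *$\Gamma$ is continuous.*

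**B1.** *$\mathcal O_\varepsilon$ is contained in a compact set $\Pi_\varepsilon$ with $f_*:=\inf_{x\in\Pi_\varepsilon}f(x,\theta_0)>0$.*

By B1 and step 1,

$$\widetilde f_k(x)\ge\lambda f_*\qquad\forall\,x\in\mathcal O_\varepsilon,\ \forall\,k. \tag{5}$$

The first two lemmas are deterministic. They describe the effects of steps 4 and 3, respectively.

**Lemma 3.1** *If A4′ holds and the weights at iteration $k$ are not all zero, then $E_{\widetilde\theta_{k+1}}[\Gamma(X)]=m_k$.*

**Proof:** Since $h>0$ on $\mathcal X$, (2) shows that $\widetilde\theta_{k+1}$ maximizes $\theta^Tm_k-K(\theta)$ over $\Theta$. By A4′, for all $u$ near $0$,

$$E_{\widetilde\theta_{k+1}}\big[e^{u^T(\Gamma(X)-m_k)}\big]=\exp\{K(\widetilde\theta_{k+1}+u)-K(\widetilde\theta_{k+1})-u^Tm_k\}\in[1,\infty).$$

A moment generating function that is finite near $0$ has the mean as its gradient at $0$ (Billingsley 1995, Section 21, applied to each coordinate). This one has a minimum at $0$, so $\Gamma(X)-m_k$ has mean zero. ∎

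**Lemma 3.2** *Let $T:=1+2(H^*-\mathcal M)/\varepsilon$. On every sample path:*

*(i) iteration $k\ge1$ stalls if and only if $H(X_i^k)<\bar\gamma_k+\varepsilon/2$ for all $i$;*

*(ii) at most $T$ iterations do not stall, so $\bar\gamma_k$ eventually equals a constant $\bar\gamma_\infty$, which is one of the sampled values of $H$;*

*(iii) $\sum_k 1/N_k\le T+\alpha/(\alpha-1)$.*

**Proof:** (i) Suppose exactly $c$ of the values $H(X_i^k)$ are at least $\bar\gamma_k+\varepsilon/2$. By step 2, $\widetilde\gamma_{k+1}(\rho)\ge\bar\gamma_k+\varepsilon/2$ if and only if $\rho\le c/N_k$. Hence step 3a or 3b applies exactly when $c>0$.

(ii) Every threshold is a sampled value of $H$, and so lies in $[\mathcal M,H^*]$. An iteration $k\ge1$ either stalls and keeps the threshold, or raises it by at least $\varepsilon/2$.

(iii) The iterations that do not stall contribute at most $T$. After $j$ stalls we have $N_k\ge\alpha^j$, so the stalls contribute at most $\sum_{j\ge0}\alpha^{-j}$. ∎

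The next lemma is the only probabilistic estimate that the theorem needs.

**Lemma 3.3** *If A2 and B1 hold and $H^*-\varepsilon\le b<H^*$, then*

$$V_k(b):=\frac1{N_k}\sum_{i=1}^{N_k}\frac{I_{\{H(X_i^k)\ge b\}}}{\widetilde f_k(X_i^k)}\ \longrightarrow\ |L_b|\in(0,\infty)\qquad w.p.1. \tag{6}$$

**Proof:** A2 and B1 give $0<|L_b|<\infty$. Condition on the samples drawn before iteration $k$, which determine $N_k$ and $\widetilde f_k$. The terms in (6) are then i.i.d. with mean $|L_b|$. By (5), their second moment is $\int_{L_b}dx/\widetilde f_k(x)\le|L_b|/(\lambda f_*)$. Therefore, by Lemma 3.2(iii),

$$E\Big[\sum_k\big(V_k(b)-|L_b|\big)^2\Big]\le\frac{|L_b|}{\lambda f_*}\,E\Big[\sum_k\frac1{N_k}\Big]<\infty.$$

The series on the left thus converges w.p.1, and its terms tend to zero. ∎

We can now prove the main theorem.

**Theorem 3.1 (Continuous Optimization)** *Let MRAS$_1$ be run with an NEF, $\varepsilon>0$ and $\alpha>1$. If A2, A4′ and B1 hold, then there is a random variable $\mathcal K>0$, finite w.p.1, such that*

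1. *$\bar\gamma_k>H^*-\varepsilon$ for all $k\ge\mathcal K$;*
2. *$E_{\widetilde\theta_{k+1}}[\Gamma(X)]$ lies in the convex hull of $\Gamma(\mathcal O_\varepsilon)$ for all $k\ge\mathcal K$.*

*If A3 and A6 hold as well, then*

3. *$\lim_{k\to\infty}E_{\widetilde\theta_k}[\Gamma(X)]=\Gamma(x^*)$ w.p.1.*

**Remark 1:** These are all three conclusions of Theorem 5.1 of HFM. That theorem also assumes an integrability condition (A5) and continuity of $S$, neither of which is used here. For part 3, it further requires $\alpha>(\beta S(H^*))^2$ for some $\beta>0$ such that $\{x:S(H(x))\ge1/\beta\}$ has positive measure. Dropping this last condition simplifies the statement but does not strengthen it: for continuous $S$, any $\alpha>1$ satisfies it with $\beta=1/S(b)$ and $b$ close to $H^*$.

**Proof:** With probability one, (6) holds for all rational $b\in[H^*-\varepsilon,H^*)$, and $x^*$ is never sampled, since the samples have densities. Fix such a sample path. Then $\bar\gamma_\infty<H^*$ by Lemma 3.2(ii). Let $b$ be any rational number with

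$$\max\{\bar\gamma_\infty,\ H^*-\varepsilon/2\}<b<H^*.$$

By Lemmas 3.2(ii) and 3.3, for all large $k$ the iteration stalls, $\bar\gamma_k=\bar\gamma_{k+1}=\bar\gamma_\infty$, and $V_k(b)>0$. In particular, some $X_i^k$ lies in $L_b$. We consider only such $k$.

**(1)** The iteration stalls although a sample lies in $L_b$, so Lemma 3.2(i) gives $b<\bar\gamma_k+\varepsilon/2$. Hence $\bar\gamma_k>H^*-\varepsilon$.

**(2)** Samples in $L_b$ have positive weight, because $b>\bar\gamma_\infty$. All samples of positive weight lie in $\mathcal O_\varepsilon$, by part (1). Thus $m_k$ is defined and is a convex combination of points of $\Gamma(\mathcal O_\varepsilon)$, and Lemma 3.1 gives the claim. We take $\mathcal K$ to be the first positive index from which conclusions 1 and 2 both hold.

**(3)** By A6 and B1, $D:=\sup_{x\in\mathcal O_\varepsilon}\|\Gamma(x)-\Gamma(x^*)\|$ is finite. Let $\zeta>0$. By A6 and A3, there is an $a<H^*$ such that $\|\Gamma(x)-\Gamma(x^*)\|\le\zeta$ whenever $H(x)>a$. Choose the number $b$ above so that also $b>a$.

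Samples of positive weight lie in $\mathcal O_\varepsilon$, where (5) applies, and all samples in $L_b$ pass the threshold. So (3) gives

$$\sum_{i:\,H(X_i^k)\le a}w_i^k\ \le\ \frac{N_k\,S(a)^k}{\lambda f_*},\qquad\qquad\sum_i w_i^k\ \ge\ N_k\,S(b)^k\,V_k(b).$$

Splitting the average (4) according to whether $H(X_i^k)>a$, we obtain

$$\|m_k-\Gamma(x^*)\|\ \le\ \zeta+\frac{D}{\lambda f_*V_k(b)}\left(\frac{S(a)}{S(b)}\right)^k. \tag{7}$$

The last term tends to zero, because $S(a)<S(b)$ and $V_k(b)\to|L_b|>0$. Since $\zeta$ is arbitrary, $m_k\to\Gamma(x^*)$. Lemma 3.1 completes the proof. ∎

**Remark 2:** For $\varepsilon>0$, the same proof applies when $\mathcal X$ is finite or countable and $|\cdot|$ is counting measure. Then $x^*$ may be sampled, but B1 forces $\mathcal O_\varepsilon$ to be finite, so $L_b=\{x^*\}$ for all $b$ close to $H^*$. For such $b$, every sample in $L_b$ passes the threshold, and this was the only use of the inequality $b>\bar\gamma_\infty$.

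We record two consequences of the proof. The first is useful for normal families, where A4′ fails if too few samples have positive weight.

**Corollary 3.1 (Weighted Mean and Covariance)** *Assume A2, A3 and B1. In step 1 and in (3), let $\widetilde f_k$ be any p.d.f. on $\mathcal X$ that is determined by the earlier samples and satisfies $\widetilde f_k\ge\lambda f(\cdot,\theta_0)$. Then w.p.1 the weights are eventually not all zero, and the weighted mean and covariance matrix of $X_1^k,\ldots,X_{N_k}^k$ converge to $x^*$ and $0_{n\times n}$, respectively.*

**Proof:** Lemmas 3.2 and 3.3 and the derivation of (7) use no other property of $\widetilde f_k$, and no property of $\Gamma$ except continuity. Apply (7) to $\Gamma(x)=(x,xx^T)$. ∎

This mean and covariance matrix are the step 4 updates for the multivariate normal family. They therefore converge even if they are smoothed or regularized before being used for sampling.

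**Corollary 3.2 (Additive Sample Growth)** *Theorem 3.1 remains true, under the same assumptions, if step 3c sets $N_{k+1}=N_k+1$.*

**Proof:** The growth rule entered the proof only through Lemma 3.3, so it suffices to prove (6) again. Lemma 3.2(ii) gives $N_k\ge k-T$. By (5), the terms in (6) lie in $[0,1/(\lambda f_*)]$. Hoeffding's (1963) inequality states that the average of $N$ i.i.d. variables in $[0,R]$ differs from its mean by more than $t$ with probability at most $2e^{-2Nt^2/R^2}$. Applying it conditionally on the earlier samples, we get for every $t>0$

$$P\Big(\big|V_k(b)-|L_b|\big|>t\Big)\le2\exp\{-2(k-T)(\lambda f_*t)^2\}.$$

This bound is summable in $k$, so (6) follows from the Borel–Cantelli lemma. ∎

## 4 Conclusions and Future Work

We have proved the main convergence theorem for MRAS$_1$, under a subset of its original assumptions, from one variance bound and one comparison of weights. The proof shows which features of the algorithm produce convergence:

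(1) The mixture in step 1 keeps the sampling density bounded below near the optimum.

(2) The sample size grows when the threshold stalls, and additive growth is enough.

(3) The exponent $k$ in the weights eventually separates any two levels of the objective.

The argument uses the fitted model only through the lower bound (5), so it does not measure how much the fitting speeds up the search. Quantifying that gain, and extending the argument to objectives observed with noise, are natural next questions.
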